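# Negative Imaginary Factorization of Loops with a Pole at the Origin and the Exact Gain of Networks with Failing Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which loop transfer matrices are formed by a strictly proper negative imaginary (NI) system in positive feedback with a strictly NI system of negative definite DC gain. We treat square minimum phase loops of relative degree at most two that are stable apart from a simple pole at the origin with nonsingular residue. Such a loop has this form, with an output strict NI factor, if and only if undirected networks of its copies with nonincreasing link weights have a uniformly bounded gain from disturbances to velocities. We also determine the worst-case gain exactly. For scalar loops, a uniform bound over fixed networks is sufficient. For $2\times2$ loops it is not. We give a loop that is stable at every positive gain and has gain at most 18 on every fixed network, but whose gain is unbounded when links fail. This loop is not a product of two positive real matrices, so the Brockett–Willems multiplier theorem does not extend to matrices.

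## I. Introduction

A vehicle or positioning stage that is driven by a force and observed through its position typically has a pole at the origin and relative degree two. Such systems are not positive real (PR), but they are often negative imaginary (NI) [1]. NI theory has accordingly been applied to platoons and consensus networks [2], [3].

Mabrok, Kallapur, Petersen and Lanzon [4] considered a strictly proper NI system $G_1(s)$, possibly with a pole at the origin, in positive feedback with a strictly negative imaginary (SNI) system $G_2(s)$. They proved internal stability when $G_2(0)<0$ and a certain matrix is nonsingular. This sign condition puts no limit on the gain. For the loops studied below, it shows that $L=-G_2G_1$ is stable under negative feedback with every gain $k>0$. It is therefore natural to ask whether every loop with an infinite gain margin can be factored in this way and, if not, what distinguishes those that can.

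Necessary and sufficient stability conditions for a given NI–SNI pair were later obtained in [5], [6], and the converse theorems of [7] describe the systems that stabilize entire NI classes. These results do not concern factorization. For scalar loops, the answer is essentially due to Brockett and Willems [8], who showed that stability at all positive gains yields a PR multiplier that makes the loop PR; see also [9]. For multivariable loops, Ringh et al. [10] obtain phase-type multipliers from robustness to scalar gains. Their multipliers need not be causal, and so do not provide a factorization of $L$.

In this paper, we show that the multivariable answer is negative, and we identify the missing property for the loops of Assumption 1 below. An output strict factorization exists exactly when networks of copies of $L$ tolerate failing links with a uniformly bounded gain. The best factorization margin is the reciprocal of the worst-case gain.

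The sufficiency part uses the classical fact that a decreasing gain preserves passivity; see Freedman and Zames [11]. The necessity part follows the pattern of the lossless S-procedure [12], and Kharitenko and Scherer [13] have used many copies of a system to prove exactness of the Zames–Falb test. The new steps here are to realize the dual certificates by a travelling front of failures, to simulate this front on ordinary graphs, and to recover rational SNI factors.

Section II gives the definitions and technical lemmas. Section III contains the main results, Section IV gives examples, and Section V concludes the paper.

## II. Preliminaries

A real rational matrix is *stable* if it is proper and has no pole in $\mathrm{Re}\,s\ge0$. We write $X^\sim(s)=X(-s)^T$ and $\mathbb C_+=\{\mathrm{Re}\,s>0\}$. The space $H^\infty$ consists of the bounded analytic functions on $\mathbb C_+$.

**Definition 1.** A square matrix function $M$, not necessarily rational, is PR if it is analytic in $\mathbb C_+$, is real for $s>0$, and satisfies $M+M^*\ge0$ in $\mathbb C_+$.

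**Definition 2** ([1], [4]). Let $G$ be square, real rational and stable apart from a possible simple pole at the origin. It is NI if $j(G(j\omega)-G(j\omega)^*)\ge0$ for all $\omega>0$. It is SNI if it is stable and this inequality is strict.

We use the following standard facts [14], [15].

* **(F1)** If $M$ is PR, then $M=sM_\infty+M_1$, where $M_\infty=M_\infty^T\ge0$ and $M_1$ is PR. Both $M_1(s)/s$ and $M_1'(s)$ tend to zero as $s\to\infty$ nontangentially. Also, $sM(s)$ has a nontangential limit $M_0=M_0^T\ge0$ at the origin, and $M-M_0/s$ is PR. The inverse of an invertible PR function is PR.
* **(F2)** If $f/(s+1)$ or $sf/(s+1)$ is in $H^\infty$ and $f$ has bounded boundary values, then $f\in H^\infty$. A bounded function on the imaginary axis that annihilates the Hardy space $H^1$ belongs to $H^\infty$.

**Assumption 1.** $L(s)=H(s)/s$, where $H$ is a stable $m\times m$ matrix and
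$$Z(s):=H(s)^{-1}=Es+Z_1(s),$$
with $E$ constant, possibly singular, and $Z_1$ stable.

This is the class of loops described in the abstract.

**Definition 3.** An *NI factorization* of $L$ is a representation $L=-G_2G_1$ in which $G_1$ is strictly proper and NI, $G_2$ is SNI, and $G_2(0)<0$. It is *output strict* if $F=sG_1$ satisfies $F+F^*\ge cF^*F$ on the imaginary axis for some $c>0$; compare [16].

**Remark 1.** Under Assumption 1, the residue $-G_2(0)^{-1}H(0)$ of $G_1$ is nonsingular. Hence $G_1$ has exactly $m$ poles at the origin. Since $s^m\det(I+kL)\to k^m\det H(0)\neq0$ as $s\to0$, the nonsingularity condition of [4] holds for $kG_1$ and $G_2$ for every $k>0$.

Let $\mathcal Q$ be the set of SNI matrices $Q$ with $Q(\infty)>0$.

**Lemma 1.** *A matrix $G_2$ is SNI with $G_2(0)<0$ if and only if $G_2=-Q^{-1}$ for some $Q\in\mathcal Q$. For $Q\in\mathcal Q$, the Hermitian part of $sQ(s)$ is positive definite in $\mathbb C_+$.*

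*Proof.* A stable NI matrix $G$ has symmetric values $G(0)\ge G(\infty)$ [1]. The functions $s(G-G(\infty))$ and $(G(0)-G)/s$ are stable and have nonnegative Hermitian part on the axis, so they are PR. Thus $sQ$, respectively $-G_2/s$, has positive definite Hermitian part in $\mathbb C_+$.

It follows that $Q$, respectively $G_2$, is invertible in $\mathbb C_+$. It is invertible at $j\omega\ne0$ by the SNI property, and it is definite at $0$ and $\infty$. Its inverse is therefore stable. Finally, $G_2=-Q^{-1}$ gives $G_2-G_2^*=Q^{-*}(Q-Q^*)Q^{-1}$. ∎

For $\varepsilon>0$, define
$$\Phi_\varepsilon(Q)=Z^*Q+Q^*Z-\varepsilon(I+Q^*Q),$$
which is concave in $Q$. The *factorization margin* is
$$\varepsilon_*(L)=\sup\{\varepsilon>0:\ \Phi_\varepsilon(Q)\ge0\text{ on }j\mathbb R\text{ for some }Q\in\mathcal Q\},$$
with $\sup\emptyset=0$. In terms of $F=QH$, the inequality $\Phi_\varepsilon(Q)\ge0$ reads
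$$F+F^*\ge\varepsilon(H^*H+F^*F).\tag{1}$$

The next lemma shows that irrational and nonstrict multipliers do not increase the margin.

**Lemma 2.** *Let Assumption 1 hold and let $\varepsilon>0$. Suppose that $Q/(s+1)\in H^\infty$, that $sQ$ is PR, and that $\Phi_\varepsilon(Q)\ge0$ almost everywhere on $j\mathbb R$. Then $\varepsilon_*(L)\ge\varepsilon$.*

*Proof.* If $\Phi_\varepsilon(Q)\ge-\theta I$ with $\theta>0$, then $\Phi_{\varepsilon-\theta}(Q)\ge0$. We may therefore modify $Q$ finitely many times, provided that each step makes an arbitrarily small uniform error. We keep the names $Q$ and $\varepsilon$ after each step.

By (1) and (F2), $F=QH\in H^\infty$. The Poisson formula and Jensen's inequality then extend (1), and hence $\Phi_\varepsilon(Q)\ge0$, to $\mathbb C_+$.

*Step 1: behaviour at infinity.* By (F1), write $M=sQ=sQ_\infty+M_1$. Fix $0<\varepsilon'<\varepsilon$, put $D=Z_1(\infty)$, and let
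$$\Lambda(Q)=D^TQ+Q^*D-\varepsilon'(I+Q^*Q).$$
On the axis, $Z^*Q=-E^TM+Z_1^*Q$. Completing the square in the terms containing $Z_1-D$ gives, for some constant $C$,
$$E^TM+M^*E\le\Lambda(Q)+\frac{C}{1+\omega^2}I.\tag{2}$$

Let $s_0=t+j\tau$ with $|\tau|\le t$, and consider the probability density
$$\kappa(\omega)=\frac{2t^3}{\pi(t^2+(\omega-\tau)^2)^2}.$$
If $f/(s+1)^2\in H^\infty$, a residue calculation gives $\int\kappa(\omega) f(j\omega)\,d\omega=f(s_0)-tf'(s_0)$. Average (2) against $\kappa$ and let $t\to\infty$. By concavity and (F1), the right side is at most $\Lambda(Q_\infty)+o(1)I$. The average of $M$ is
$$j\tau Q_\infty+M_1(s_0)-tM_1'(s_0).$$

Taking $\tau=\pm t$ and dividing by $t$ shows that $E^TQ_\infty=Q_\infty E$. Taking $\tau=0$ shows that $B=M_1(t)-tM_1'(t)$ satisfies
$$E^TB+B^TE\le\Lambda(Q_\infty)+o(1)I.\tag{3}$$
Moreover,
$$M_1(\Omega)=\Omega\int_\Omega^\infty\big(M_1(t)-tM_1'(t)\big)\,t^{-2}\,dt .$$
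Hence (3) also holds for $B=M_1(\Omega)$ as $\Omega\to\infty$.

With this $B$, put $\beta(s)=\Omega^2/(\Omega^2-s^2)$ and
$$Q_\Omega=\beta Q+(1-\beta)(Q_\infty+B/s).$$
The singularity at $s=\Omega$ is removable, and $Q_\Omega\in H^\infty$. On the axis, $0<\beta\le1$. Therefore
$$sQ_\Omega-sQ_\infty=B+\beta(M_1-B)\tag{4}$$
belongs to $H^\infty$ and has nonnegative Hermitian part on the axis. Thus $sQ_\Omega$ is PR.

Let $b=1+\|B\|$, so that $b=o(\Omega)$. From (3) and the symmetry of $E^TQ_\infty$,
$$\Phi_{\varepsilon'}(Q_\infty+B/j\omega)\ge-\big(o(1)+C'b/|\omega|+C'b^2/\omega^2\big)I,$$
where $C'$ and the $o(1)$ term do not depend on $\omega$, and $C'$ does not depend on $\Omega$. Since $1-\beta=\omega^2/(\Omega^2+\omega^2)$, concavity gives $\Phi_{\varepsilon'}(Q_\Omega)\ge-o(1)I$ uniformly on the axis.

After this replacement, $M_1$ is bounded. Repeating the replacement once and using (4), we may assume that
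$$Q\in H^\infty,\qquad Q(s)=Q_\infty+B/s+O(|s|^{-3})\quad\text{as }s\to\infty\text{ in }\mathbb C_+.$$

*Step 2: behaviour at finite frequencies.* Let $x$ be real with $Q_\infty x=0$. As $s\to\infty$ along the ray $\arg s=\pi/4$, the ratio $\bar s/s$ is imaginary, so $x^T\Phi_\varepsilon(Q)x\to-\varepsilon|x|^2$. Hence $x=0$, and $Q_\infty>0$. Also, $\Phi_\varepsilon(Q)\ge0$ implies $\varepsilon|x|\le2\|Z\|\,|Qx|$ for every complex $x$. Together these facts give $G:=Q^{-1}\in H^\infty$.

Since $G/s$ is PR, $G$ has a nontangential limit $G_0\ge0$ at the origin. For $\eta>0$, put
$$G_\eta(s)=G(s+\eta)+\frac{\eta}{s+\eta}\big(G_0-G(s+\eta)\big).$$
By (F1), the function
$$\frac{G_\eta(s)}s=\frac{G_0}s+\frac{G(s+\eta)-G_0}{s+\eta}$$
is PR.

As $\eta\to0$, we have $(s+1)(G_\eta(s)-G(s+\eta))\to0$ uniformly in $\mathrm{Re}\,s\ge0$. Indeed, $\eta(s+1)/(s+\eta)$ is small where $|s|/\eta$ is large, and $s+\eta\to0$ nontangentially where $|s|/\eta$ is bounded. Thus $Q_\eta=G_\eta^{-1}$ satisfies $(s+1)(Q_\eta(s)-Q(s+\eta))\to0$ uniformly, and $sQ_\eta$ is PR.

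Now $Z(s+\eta)-Z(s)=O(\eta)$ uniformly, and $\Phi_\varepsilon(Q)\ge0$ holds at $j\omega+\eta$. It follows that $\Phi_\varepsilon(Q_\eta)\ge-o(1)I$ on the axis. We may therefore assume that $Q$ is analytic at every finite point of $\mathrm{Re}\,s\ge0$, with $Q=Q_\infty+B'/s+O(|s|^{-2})$ at infinity.

*Step 3: rational approximation.* Let $Q^0=Q_\infty+(Q(0)-Q_\infty)/(s+1)$. The analytic function $(s+1)^2(Q-Q^0)/s$ is continuous on the closed half-plane, including infinity. It is therefore uniformly within $\theta$ of a stable real rational matrix $U$, for any $\theta>0$. Put
$$\tilde Q=Q^0+\frac{sU}{(s+1)^2}+\frac{2\theta}{s+1}I.$$
Since $sQ$ is PR, $j(Q-Q^*)\ge0$ for $\omega>0$. Consequently
$$j(\tilde Q-\tilde Q^*)\ge(4\theta-2\theta)\frac{\omega}{1+\omega^2}I>0.$$
Also $\tilde Q(\infty)=Q_\infty>0$, so $\tilde Q\in\mathcal Q$. Finally, $(s+1)(\tilde Q-Q)=O(\theta)$, which changes $\Phi_\varepsilon$ by $O(\theta)$ uniformly. ∎

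Now consider $r$ copies of $L$, initially at rest and coupled over an undirected graph:
$$y_i=L(d_i-u_i),\qquad u_i(t)=\sum_{l=1}^r w_{il}(t)\big(y_i(t)-y_l(t)\big).\tag{5}$$
The scalar weights $w_{il}=w_{li}\ge0$ are nonincreasing on $[0,\infty)$, so links may weaken or fail.

**Definition 4.** $\Gamma(L)\in(0,\infty]$ is the least $\gamma$ such that
$$\|\dot y\|_{L_2[0,T]}\le\gamma\|d\|_{L_2[0,T]}$$
for all $r$, all such weights, all $T$ and all $d$. The quantity $\Gamma_0(L)$ is defined in the same way using constant weights only.

Diagonalizing the graph Laplacian gives
$$\Gamma_0(L)=\sup_{k\ge0}\|sL(I+kL)^{-1}\|_\infty,\tag{6}$$
where an unstable system has infinite norm. The next lemma shows that graphs can simulate decreasing positive operators.

**Lemma 3.** *Let Assumption 1 hold and let $\gamma=\Gamma(L)<\infty$. Let $K(t)$, $t\ge0$, be a strongly continuous nonincreasing family of bounded positive semidefinite operators on a real separable Hilbert space $\mathcal H$. Then every compactly supported $C^2$ function $Y:(0,\infty)\to\mathcal H^m$ satisfies*
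$$\|\dot Y\|_{L_2}\le\gamma\|Z\dot Y+KY\|_{L_2}.\tag{7}$$
*Here $Z$ acts as a causal system, and $K(t)$ acts on each of the $m$ components.*

*Proof.* If $K(t)$ is the Laplacian of a graph in (5), then $Y$ is the response to $d=Z\dot Y+KY$, so (7) holds.

Suppose that orthogonal projections $P_n$ tend strongly to $I$, and that (7) holds for each $P_nKP_n$ on the range of $P_n$. Applying it to $P_nY$ and using dominated convergence proves (7) for $K$. It is therefore enough to consider $\mathcal H=\mathbb R^q$. Approximating $K$ by step functions on the support of $Y$, we may also assume that it is a finite sum
$$K(t)=\sum_\nu c_\nu\mathbf 1_{\{t<t_\nu\}}a_\nu a_\nu^T,\qquad c_\nu>0,\quad|a_\nu|=1.$$

Let $\mathbb B$ be the unit ball of $\mathbb R^q$ with normalized volume, and let $U_\nu=I-2a_\nu a_\nu^T$. On $L_2(\mathbb B)$, define
$$(\tilde K(t)f)(x)=\sum_\nu\frac{c_\nu}2\mathbf 1_{\{t<t_\nu\}}\big(f(x)-f(U_\nu x)\big).$$
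For $f_b(x)=b^Tx$, we have $\tilde K(t)f_b=f_{K(t)b}$. The map $b\mapsto f_b$ is a multiple of an isometry, so it suffices to prove (7) for $\tilde K$.

As a measure space, $\mathbb B$ is isomorphic to $[0,1]$. It therefore has partitions into $2^n$ cells $C_i$ of equal volume whose averaging projections $P_n$ tend strongly to $I$. In the basis of normalized indicators, the compression of $f\mapsto f\circ U_\nu$ has entries $2^n\mathrm{vol}(C_i\cap U_\nu C_l)$. This matrix is symmetric and nonnegative, with unit row sums. Hence $P_n\tilde K(t)P_n$ is a graph Laplacian with nonincreasing weights, and (7) follows. ∎

## III. Main Results

**Theorem 1.** *Under Assumption 1,*
$$\Gamma(L)=\frac1{\varepsilon_*(L)},$$
*with $1/0=\infty$. In particular, $L$ has an output strict NI factorization if and only if $\Gamma(L)<\infty$.*

*Proof.* If (1) holds with $Q\in\mathcal Q$, then $G_1=F/s$ and $G_2=-Q^{-1}$ form an output strict NI factorization, by Lemma 1. Conversely, such a factorization gives $Z^*Q+Q^*Z\ge cQ^*Q$ with $Q=-G_2^{-1}\in\mathcal Q$. Since $Q^{-1}$ is bounded, this implies $\varepsilon_*>0$. The second assertion thus follows from the first.

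*Step 1: the upper bound.* Let $Q\in\mathcal Q$ satisfy (1). In (5), put $e_i=d_i-u_i$ and $z_i=Q\dot y_i=Fe_i$. Since $sQ$ is PR,
$$\int_0^t(y_i-y_l)^T(z_i-z_l)\ge0\quad\text{for all }t.$$
Each $w_{il}$ is, almost everywhere, a positive superposition of indicators of intervals starting at zero. Hence, on $[0,T]$,
$$\langle u,z\rangle=\sum_{i<l}\int_0^Tw_{il}\,(y_i-y_l)^T(z_i-z_l)\ge0.$$
Apply (1) and Parseval's identity to $e$ truncated at $T$. With all norms taken on $[0,T]$,
$$\varepsilon(\|\dot y\|^2+\|z\|^2)\le2\langle e,z\rangle\le2\langle d,z\rangle\le\varepsilon^{-1}\|d\|^2+\varepsilon\|z\|^2.$$
Therefore $\Gamma\le1/\varepsilon_*$.

For the reverse inequality, suppose that $\gamma=\Gamma(L)<\infty$.

*Step 2: a travelling front of failures.* A *test pair* consists of real rational $m\times q$ matrices $\hat y,\hat u$, with $q$ arbitrary, that have no imaginary poles and are $O(s^{-3})$ at infinity. Define
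$$\sigma(\hat y,\hat u)=\gamma^2\|sZ\hat y+\hat u\|^2-\|s\hat y\|^2,\qquad\|f\|^2=\frac1{2\pi}\int\mathrm{tr}\,f(j\omega)^*f(j\omega)\,d\omega.$$
The products $\hat y\hat u^\sim$ fill the space $\mathcal X$ of real rational $m\times m$ matrices that have no imaginary poles and are $O(s^{-6})$.

Let $\mathcal P$ consist of the real rational matrices $\Psi=\Psi^\sim$ for which $(1+\omega^2)\Psi(j\omega)$ is bounded and uniformly positive definite. Define the convex cone
$$\mathcal C=\{X\in\mathcal X:\ X-\Psi\text{ is stable for some }\Psi\in\mathcal P\}.$$
Every $\Psi\in\mathcal P$ arises here, because its leading terms at infinity can be cancelled by matrix multiples of powers of $1/(s+1)$. We claim that
$$\hat y\hat u^\sim\in\mathcal C\quad\Longrightarrow\quad\sigma(\hat y,\hat u)\ge0.\tag{8}$$

Write $\hat y\hat u^\sim=\Psi+W$, where $\Psi\in\mathcal P$, and $W$ is stable and $O(s^{-2})$. Take a spectral factorization $\Psi=\Theta^\sim\Theta$ in which $(s+1)\Theta$ and its inverse are stable. The matrix $A=\hat u^\sim\Theta^{-1}$ is bounded on the axis, and
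$$\hat yA=\Theta^\sim+W\Theta^{-1}.\tag{9}$$
Both terms on the right are strictly proper. The first is antistable and the second is stable.

Let $\mathcal H$ be the space of Fourier transforms of real square integrable $1\times q$ signals. Let $\Pi_t$ denote the projection onto transforms of signals supported in $(-\infty,-t)$. Define
$$K(t)f=\big(\Pi_t(fA)\big)A^*,\qquad f\in\mathcal H.$$
This family satisfies the hypotheses of Lemma 3. We have $\Pi_t=e^{j\omega t}\Pi_0e^{-j\omega t}$, and (9) gives $\Pi_0(\hat yA)=\Theta^\sim$. Hence, row by row,
$$K(t)\big(e^{j\omega t}\hat y\big)=e^{j\omega t}\Theta^\sim A^*=e^{j\omega t}\hat u.$$

Apply (7) to $Y(t)=\chi(t/T)e^{j\omega t}\hat y$, where $\chi\neq0$ is real, smooth and compactly supported in $(0,\infty)$. Parseval's identity in $t$ gives
$$\frac1T\|Z\dot Y+KY\|^2=\frac1{4\pi^2}\iint|\hat\chi(\xi)|^2\,\big\|(sZ)(j\omega+j\xi/T)\,\hat y(j\omega)+\hat u(j\omega)\big\|_F^2\,d\xi\,d\omega.$$
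Since $sZ=O(s^2)$ and $\hat y=O(s^{-3})$, dominated convergence shows that this tends to $\|\chi\|^2\|sZ\hat y+\hat u\|^2$ as $T\to\infty$. In the same way, $T^{-1}\|\dot Y\|^2\to\|\chi\|^2\|s\hat y\|^2$. This proves (8).

*Step 3: separation.* For $X\in\mathcal X$, let
$$p(X)=\inf\{\sigma(\hat y,\hat u):\ X+\hat y\hat u^\sim\in\mathcal C\}.$$
The set on the right is nonempty. Placing two test pairs side by side adds both their products and their values of $\sigma$. Thus $p$ is subadditive, and scaling shows that it is positively homogeneous. By (8), $p(0)=0$, so $p(X)\ge-p(-X)>-\infty$.

The Hahn–Banach theorem gives a linear functional $\lambda$ on $\mathcal X$ with $-\lambda\le p$. For $X_0\in\mathcal C$, evaluation at $X_0-\hat y\hat u^\sim$ yields
$$\lambda(\hat y\hat u^\sim)-\lambda(X_0)\le\sigma(\hat y,\hat u).$$
First take the zero test pair, and then instead scale $X_0$ to zero. We obtain
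$$\lambda\ge0\ \text{on }\mathcal C,\qquad\lambda(\hat y\hat u^\sim)\le\sigma(\hat y,\hat u)\ \text{for all test pairs}.\tag{10}$$

*Step 4: the multiplier.* Take $q=1$. By (10), the bilinear form $\lambda(\hat y\hat u^\sim)$ is bounded in the $L_2$ norms of $s(s+1)\hat y$ and $\hat u$. Both of these range over dense subspaces of the transforms of real $L_2$ signals. The form is unchanged when both arguments are multiplied by $(1-s)/(1+s)$. The operator representing it therefore commutes with the bilateral shift, and so is a multiplication operator. Thus
$$\lambda(X)=\frac\gamma\pi\int\mathrm{tr}\big(M(j\omega)X(j\omega)\big)\,d\omega,$$
where $M/(s(s+1))$ is bounded on the axis and $M(-j\omega)=\overline{M(j\omega)}$.

Adding any real multiple of a stable $W\in\mathcal X$ preserves $\mathcal C$, so $\lambda(W)=0$. The corresponding functions $(s+1)^2W$ span a dense subspace of $H^1$. By (F2), $M/(s+1)^2\in H^\infty$, and then $Q=M/s$ satisfies $Q/(s+1)\in H^\infty$.

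For $s_0\in\mathbb C_+$, $x\in\mathbb C^m$ and $\eta>0$, the matrix
$$\Psi=\frac{xx^*}{(s_0-s)(\bar s_0+s)}+\frac{\bar xx^T}{(\bar s_0-s)(s_0+s)}+\frac{\eta I}{1-s^2}$$
belongs to $\mathcal P$. Evaluating $\lambda$ by residues on a corresponding element of $\mathcal C$ gives
$$\frac{\mathrm{Re}\,x^*M(s_0)x}{\mathrm{Re}\,s_0}+\frac\eta2\,\mathrm{tr}\,M(1)\ge0.$$
Letting $\eta\to0$ shows that $M=sQ$ is PR.

By density, the second inequality in (10) holds pointwise. That is, for almost every $\omega$ and all $v,u\in\mathbb C^m$,
$$2\gamma\,\mathrm{Re}\,u^*Qv\le\gamma^2|Zv+u|^2-|v|^2.$$
The choice $u=\gamma^{-1}Qv-Zv$ gives $\Phi_{1/\gamma}(Q)\ge0$. Lemma 2 now yields $\varepsilon_*\ge1/\gamma$. ∎

**Remark 2.** Lemma 3 uses only piecewise constant weights with finitely many drops. Restricting Definition 4 to such abrupt failures therefore leaves $\Gamma(L)$ unchanged.

For scalar loops, the phase argument behind [8], [9] takes the following form.

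**Theorem 2.** *Let Assumption 1 hold with $m=1$. Then $L$ has an output strict NI factorization if and only if $\Gamma_0(L)<\infty$.*

*Proof.* Necessity follows from Theorem 1, since $\Gamma_0\le\Gamma$.

Suppose that $\Gamma_0<\infty$. By (6), $sZ(s)$ omits $(-\infty,0]$ for $s\neq0$ in the closed right half-plane. Hence $Z>0$ on $[0,\infty)$, and $\vartheta(\omega)=\arg(j\omega Z(j\omega))\in(-\pi,\pi)$ is smooth for $\omega>0$.

We claim that $D=Z_1(\infty)>0$. If $E=0$, this holds because $Z>0$ and $H$ is proper. If $E>0$, choose $k=\omega\,\mathrm{Im}\,Z(j\omega)$ in (6) and let $\omega\to\infty$, which gives $|D|\ge1/\Gamma_0$. If $D$ were negative, the argument of $sZ$ would pass through $\pi$ on a large quarter circle. This proves the claim.

Thus $\mathrm{Re}\,Z(j\omega)$ is bounded below by a positive constant near $\omega=0$ and $\omega=\infty$. Patch $\vartheta/2$ with the constant $\pi/2$ in these two regions. This gives a smooth function $\psi$ with $|\psi|\le\pi/2$ and $|\vartheta-\psi|<\pi/2$, which equals $\pi/2$ near $0$ and $\infty$.

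Let $g\in H^\infty$ be real on the positive axis, with $\mathrm{Im}\,g(j\omega)=\psi(\omega)-\pi/2$ for $\omega>0$. It exists because these boundary data are smooth and compactly supported. Put $Q=e^g$. The argument of $sQ$ is a bounded harmonic function with boundary values in $[-\pi/2,\pi/2]$, so $sQ$ is PR. Also,
$$\mathrm{Re}(\bar ZQ)=|Z||Q|\cos(\vartheta-\psi)$$
is bounded below by a positive constant. Lemma 2 gives $\varepsilon_*>0$, and Theorem 1 applies. ∎

This equivalence fails with two channels.

**Theorem 3.** *For $R\ge0$, let*
$$L_R=\ell\,(I+RN),\qquad\ell(s)=\frac1{s(s+1)},\qquad N(s)=\frac1{(s+1)^3}\begin{bmatrix}-s&1\\-s^2&s\end{bmatrix}.$$
*Then $L_R$ satisfies Assumption 1, its negative feedback loop is internally stable at every gain $k>0$, and $\Gamma_0(L_R)\le1+R$. If $R\ge50/3$, then $L_R$ is not a product of two PR functions. In that case it has no NI factorization, and $\Gamma(L_R)=\infty$.*

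*Proof.* Since $N^2=0$, we have $Z=(s+1)(I-RN)$, so Assumption 1 holds with $E=I$. Also, $\det(I+kL_R)=(1+k\ell)^2$. A minimal realization of $L_R$ has two poles at $0$ and all others at $-1$. Every closed-loop pole is therefore $-1$ or a root of $s^2+s+k$.

With $g_k=s/(s^2+s+k)$,
$$sL_R(I+kL_R)^{-1}=g_kI+Rg_k^2(s+1)N.$$
On the axis, $|g_k|\le1$ and $\|(s+1)N\|=1$. By (6), $\Gamma_0\le1+R$.

Now let $R\ge50/3$, $s_0=1+j$ and $\Sigma=I+3L_R(s_0)$. We have
$$\ell(s_0)=\frac1{1+3j},\qquad|1+3\ell(s_0)|^2=\frac52,\qquad\mathrm{tr}\big(N(\bar s_0)N(s_0)\big)=\frac4{125}.$$
With a bar denoting entrywise conjugation, it follows that
$$\det(\bar\Sigma\Sigma)=\frac{25}4,\qquad\mathrm{tr}(\bar\Sigma\Sigma)=5+\frac{18R^2}{625}\ge13.$$
Hence $\bar\Sigma\Sigma c=\mu^2c$ for some $c\ne0$ and $0<\mu\le1/\sqrt2$. Put $a=\mu c+\overline{\Sigma c}$, replacing $c$ by $jc$ if this vector vanishes. Then $a\ne0$ and $\Sigma a=\mu\bar a$, so
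$$b:=3L_R(s_0)a=\mu\bar a-a\ne0.$$

Suppose that $L_R=M^{-1}F$ with $M$ and $F$ PR. Every product of two PR functions equal to $L_R$ has this form, because $L_R$ is invertible in $\mathbb C_+$. Positivity of the Pick matrix of $F$ at $s_0,\bar s_0$, in the directions $a,\bar a$, gives
$$\mathrm{Re}\,a^*F(s_0)a\ge\frac{\mathrm{Re}\,s_0}{|s_0|}\,|a^TF(s_0)a|=\frac1{\sqrt2}\,|a^TF(s_0)a|.$$
Therefore
$$\mathrm{Re}\,b^*M(s_0)b=3\,\mathrm{Re}\big(\mu a^TF(s_0)a-a^*F(s_0)a\big)\le0.\tag{11}$$
By the minimum principle, $(M+M^*)b=0$ throughout $\mathbb C_+$. Since $M$ is real, the same holds for $\bar b$.

The vectors $b$ and $\bar b$ are independent. Otherwise, the identity $b+\mu\bar b=(\mu^2-1)a$ would make $b$ an eigenvector of $L_R(s_0)$. All such eigenvectors are multiples of $(1,s_0)^T$, which is not parallel to its conjugate.

Thus $M+M^*\equiv0$, and $M$ is a nonzero constant real skew-symmetric matrix. The residue of $F=ML_R$ at the origin is then a nonzero multiple of
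$$\begin{bmatrix}0&1\\-1&-R\end{bmatrix}.$$
This matrix is not symmetric, contradicting (F1).

An NI factorization would express $L_R$ as the product of the PR matrices $-G_2/s$ and $sG_1$. Hence none exists, and Theorem 1 gives $\Gamma(L_R)=\infty$. ∎

**Remark 3.** For $m>2$ and $R\ge50/3$, the loop $\mathrm{diag}(L_R,\ell I)$ also has $\Gamma_0\le1+R$, $\Gamma=\infty$ and no NI factorization. Indeed, after padding $a$ with zeros, (11) contradicts Lemma 1.

## IV. Illustrative Example

The example in [4] has $G_1=1/(s(s+1))$ and $G_2=1/(s+3)-1$. For its loop,
$$Z(s)=s+2-\frac1{s+2},\qquad\mathrm{Re}\,Z(j\omega)\ge\frac32.$$
Lemma 2 with $Q=1$ gives $\varepsilon_*\ge3/2$. A single uncoupled copy already has gain at least $H(0)=2/3$. Thus $\Gamma=2/3$ exactly, and failing links cause no additional amplification.

Next, consider the loops $L_R$. Both eigenvalue loci equal $1/(s(s+1))$ for every $R$. For $R<2$, we have $Z+Z^*\ge(2-R)I$, because $(s+1)N$ is a $2\times2$ nilpotent matrix of norm one on the axis. Lemma 2 with $Q=I$ and Theorem 1 then give an output strict NI factorization, with $\Gamma\le2/(2-R)$.

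For $R=17$, the number $\mu^2$ in the proof of Theorem 3 is approximately $0.487<1/2$. Every fixed network then has gain at most 18, while networks with finitely many drops in their link weights have arbitrarily large gain. The eigenvalue loci therefore do not determine whether a multivariable loop has an NI factorization. We have not determined what happens for $2\le R<50/3$.

## V. Conclusion

For loops satisfying Assumption 1, the structure used in [4], with an output strict NI factor, is equivalent to a uniform gain bound for networks with failing links. The best such bound is the reciprocal of the factorization margin. A uniform bound over constant gains implies this property for scalar loops, but not in general for two or more channels. The proofs give no bound on the order of a nearly optimal SNI factor or on the size of a nearly worst network. These questions remain open, as does the case of loops with zeros or further poles on the imaginary axis.
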